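\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Monotonicity in the Bayes Free Energy\\ of Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal likelihood is a standard criterion for tuning a Gaussian process. Hodgkinson, van der Heide, Roosta and Mahoney found its limit when the sample size and input dimension grow proportionally, and showed that under optimal regularization it \emph{improves monotonically} with the dimension. We give a short proof of their theorem that quotes no random matrix limit theorem. As a function of the \emph{degrees of freedom} of the fit, the limiting Bayes free energy is strictly convex, and it decreases with the dimension at every point. The optimal regularizer and the monotonicity follow directly, for all aspect ratios at once. We also correct a formula in the printed statement and supply two missing hypotheses, with a counterexample for each repair.
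\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are widely used to attach uncertainty to predictions, and their hyperparameters are commonly chosen by minimizing the Bayes free energy, the negative logarithm of the marginal likelihood. One might expect the resulting score to worsen as covariates are added. \citet[Theorem 1]{hodgkinson} proved the opposite for whitened data. If the input dimension $d$ and the sample size $n$ grow with $d/n\to c$, the optimally regularized free energy per sample decreases in $c$.

Their proof expresses the limit in radicals and logarithms, separately for $c<1$ and $c>1$. It then bounds the derivative in $c$ by a large rational function, which is shown to vanish at the optimal regularizer. The optimizer has to enter this calculation, because at a fixed regularizer the free energy need not be monotone.

We compare models with equal degrees of freedom instead. The limiting free energy then has two properties that can be read from its formula, equation (\ref{eq:key}) below.
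\begin{itemize}[leftmargin=*]
\item \emph{\textbf{Convexity}: at a fixed dimension, it is strictly convex in the degrees of freedom.}
\item \emph{\textbf{Monotonicity}: at fixed degrees of freedom, it is strictly decreasing in the dimension.}
\end{itemize}
The first identifies the optimal regularizer. The second shows that the optimal value decreases, with no need to know the optimizer. The two random matrix theorems quoted in the original proof are replaced by short direct arguments. Table \ref{tab:summary} compares the proofs.

The printed theorem is not true word for word. One formula disagrees with its own derivation, and the hypotheses do not guarantee that the limit exists. Section \ref{sec:main} gives the repaired statement, which keeps every part of the theorem, and Appendix \ref{app:examples} gives the counterexamples. The complete proof is in Appendices \ref{app:mp}--\ref{app:proofs}.

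\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{Original proof} & \textbf{This proof}\\
\hline
Resolvent trace & Marchenko--Pastur theorem, quoted & proved in Lemma \ref{lem:mp}\\
Nonlinear kernels & El Karoui's theorems, quoted & proved in Lemma \ref{lem:kernel}\\
Log-determinant & digamma sums, Wishart determinants & one substitution\\
Optimal $\lambda$ & derivatives of radicals & zero of an increasing function\\
Monotonicity & two large rational identities & $v/(c-v)$ decreases in $c$\\
Aspect ratio & $c<1$ and $c>1$ separately & all $c>0$ together\\
\hline
\end{tabular}
\caption{\label{tab:summary}The proof of \citet{hodgkinson} and the present one.}
\end{table}

\section{Background}

\subsection{Marginal Likelihood}

Let $X\in\R^{n\times d}$ have rows $X_1,\dots,X_n$, and let $Y\in\R^n$ hold the labels. For a covariance kernel $k$, write $K=(k(X_i,X_j))_{i,j}$ for the Gram matrix. Take the prior $\mathcal{GP}(0,\lambda^{-1}k)$ and Gaussian noise of variance $\gamma$, where $\lambda>0$ is the \emph{regularizer} and $\gamma>0$ is the \emph{temperature}. The \textbf{Bayes free energy} is then
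\begin{equation}\label{eq:F}
\F_n^\gamma=\tfrac12Y^\top\Sigma^{-1}Y+\tfrac12\log\det(2\pi\Sigma),
\qquad \Sigma=\gamma I+\lambda^{-1}K.
\end{equation}

\subsection{Degrees of Freedom}

Let $W=d^{-1}XX^\top$. The \textbf{degrees of freedom} per sample of ridge regression with penalty $z>0$ are
\[
u_n(z)=n^{-1}\tr\big[W(W+zI)^{-1}\big]\in[0,1].
\]
Their limit will be the solution $u=u(z)$ of
\begin{equation}\label{eq:u}
z=\frac{(1-u)(c-u)}{cu},\qquad 0<u<\min(1,c).
\end{equation}
The fraction decreases strictly from $\infty$ to $0$ on this interval. Hence $z\mapsto u(z)$ is a bijection from $(0,\infty)$ onto $(0,\min(1,c))$.

\subsection{Matrix Inequalities}

Let $A,B$ be symmetric $n\times n$ matrices, and let $f:\R\to\R$ be bounded, monotone and Lipschitz. Eigenvalue interlacing and the Hoffman--Wielandt inequality \citep[Appendix A]{baisilverstein} give, respectively,
\begin{align}
|\tr f(A)-\tr f(B)|&\le(\sup f-\inf f)\rank(A-B),\label{eq:rank}\\
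|\tr f(A)-\tr f(B)|&\le\mathrm{Lip}(f)\,\sqrt n\,\|A-B\|_F.\label{eq:hw}
\end{align}
We also use Hadamard's inequality, $\det A\le\prod_iA_{ii}$ for positive semidefinite $A$.

\section{Related Work}

\paragraph{Limits of the Free Energy.}
The theorem and its optimal hyperparameters are due to \citet{hodgkinson}, and theirs is the only earlier proof we know. The marginal likelihood of large linear models had been studied in statistical physics \citep{bruce,marion}. More recently, \citet{wilson} computed the limiting free energy for conjugate and neural tangent kernels.

\paragraph{Degrees of Freedom and Monotonicity.}
Degrees of freedom appear in the conditions of \citet{mackay} for maximizing the marginal likelihood, and they organize the analyses of ridge regression by \citet{bach} and \citet{atanasov}. Closest in spirit to our comparison is the work of \citet{patil}. They prove that optimally tuned ridge \emph{risk} is monotone by matching equivalent models across penalties and subsample aspect ratios.

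\paragraph{Log-Determinants.}
The limiting log-determinant is classical \citep{verdu}, and changing variables to a resolvent trace is a known way to compute it \citep{kammoun,cakmak}. Indeed, Lemma 4 of \citet{hodgkinson} evaluates an integral using a variable equal to our $c/u$, and then returns to the penalty. Our simplification is to keep $u$ as the variable for both the optimization and the comparison of dimensions.

\paragraph{Random Gram Matrices.}
Lemma \ref{lem:mp} is a form of the law of \citet{mp}, proved by the standard leave-one-out method \citep{baizhou,yaskovshort}. The linear approximation of kernel matrices is due to \citet{elkaroui}, who proved it in operator norm. For Lemma \ref{lem:kernel} we follow \citet{dovu} in using a first-order expansion and the Frobenius norm. We add a blocking step and a rounding step, which remove the need for higher moments.

\section{Monotonicity in Bayes Free Energy}\label{sec:main}

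We consider the two families of kernels in \citet{hodgkinson}, with one continuous derivative where they require three.

\begin{assumption*}
The kernel $k$ is a covariance kernel, that is, positive semidefinite, in every dimension. It has one of the following forms, with $\kappa:\R\to\R$ measurable and continuous on $(0,\infty)$.
\begin{enumerate}[label=(\Roman*)]
\item \textbf{Inner product:} $k(x,x')=\kappa(x^\top x'/d)$, where $\kappa$ is $C^1$ near $0$ and $\alpha:=\kappa'(0)>0$. Put $\beta=\kappa(1)-\kappa(0)-\alpha$.
\item \textbf{Radial basis:} $k(x,x')=\kappa(\|x-x'\|^2/d)$, where $\kappa$ is $C^1$ near $2$ and $\alpha:=-2\kappa'(2)>0$. Put $\beta=\kappa(0)-\kappa(2)-\alpha$.
\end{enumerate}
\end{assumption*}

\begin{theorem}[Limiting Bayes Free Energy]\label{thm:main}
For each $d$, let the inputs $X_i\in\R^d$ be iid with mean zero and identity covariance. Let the labels be iid $\mathcal N(0,1)$ and independent of the inputs. Suppose that
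\begin{enumerate}[label=\textup{(A\arabic*)},leftmargin=3.2em]
\item $\delta_d:=\sup_{0\preceq A\preceq I}\,d^{-1}\E|X_1^\top AX_1-\tr A|\to0$ as $d\to\infty$;
\item the variables $\log(1+k(X_1,X_1))$, indexed by $d$, are uniformly integrable.
\end{enumerate}
As $n,d\to\infty$ with $d/n\to c\in(0,\infty)$, the quantity $n^{-1}\E\F_n^\gamma$ has a finite limit $\F_\infty^\gamma$.
\begin{enumerate}[label=(\alph*)]
\item Fix $\mu>0$, and put $z=(\beta+\mu)/\alpha$. Along $\lambda=\mu/\gamma$, the unique temperature minimizing $\F_\infty^\gamma$ is
\begin{equation}\label{eq:gamma}
\gamma^*=\frac{\mu}{2(\beta+\mu)}\Big[1-c-cz+\sqrt{(1+c+cz)^2-4c}\Big].
\end{equation}
\end{enumerate}
Now let the kernel vary with $\lambda$, so that $\alpha$ is fixed and $\beta=\beta_0\lambda$ with $\beta_0\in[0,1)$. Put $s=\gamma+\beta_0$.
\begin{enumerate}[label=(\alph*),start=2]
\item If $s\ge1$, no $\lambda>0$ minimizes $\F_\infty^\gamma$. If $s<1$, the unique minimizer is
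\begin{equation}\label{eq:lambda}
\lambda^*=\frac{\alpha\big[(c+1)s+\sqrt{(c-1)^2+4cs^2}\,\big]}{c(1-s^2)}.
\end{equation}
\item If $s<1$, the value of $\F_\infty^\gamma$ at $\lambda^*$ is \textbf{strictly decreasing} in $c\in(0,\infty)$.
\end{enumerate}
\end{theorem}

All three parts come from one formula, proved in Proposition \ref{prop:limit}. With $s=\gamma+\beta/\lambda$, $z=\lambda s/\alpha$ and $u=u(z)$,
\begin{equation}\label{eq:key}
\boxed{\;2\F_\infty^\gamma=\log(2\pi s)+\frac{1-u}{s}+\int_0^up_c(v)\,\dd v,
\qquad p_c(v)=1+\frac{v}{1-v}+\frac{v}{c-v}.\;}
\end{equation}
The function $p_c(v)$ increases in $v$ and decreases in $c$. For fixed $s$, these are the convexity and monotonicity announced in the introduction.

\paragraph{Discussion of assumptions.}
Theorem \ref{thm:main} makes three repairs to the printed statement. Appendix \ref{app:examples} shows that none can be omitted.

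First, (\ref{eq:gamma}) is the formula derived in Proposition 3 of \citet{hodgkinson}. The different formula displayed in their Theorem 1(a) is incorrect.

Second, (A1) replaces the condition $\E\|X_1\|^{5+\delta}<\infty$, which is insufficient. The original proof invokes the Marchenko--Pastur theorem and Theorems 2.1 and 2.2 of \citet{elkaroui}, in forms that require iid coordinates. Condition (A1) contains that setting. If the coordinates are independent with fourth moments at most $m_4$, then
\begin{equation}\label{eq:var}
\mathrm{Var}(X_1^\top AX_1)\le m_4\sum_jA_{jj}^2+2\sum_{j\ne l}A_{jl}^2\le(m_4+2)d
\qquad(0\preceq A\preceq I),
\end{equation}
so $\delta_d=O(d^{-1/2})$. Dependent coordinates are also allowed, and there is little room to weaken the condition. For the linear kernel, part (a) restates the Marchenko--Pastur law. That law holds for the inputs and all their orthogonal projections of proportional dimension if and only if (A1) holds \citep[Theorem 3.3]{yaskovnec}. Our proof does not use this equivalence.

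Third, (A2) excludes kernels that grow so fast that rare inputs dominate the expectation. It holds for every radial kernel, since $k(x,x)=\kappa(0)$. It holds for an inner product kernel whenever $\kappa(t)\le Ce^{Ct}$ for $t\ge0$, since (A1) gives $\|X_1\|^2/d\to1$ in $L^1$. This covers all the covariance kernels given as examples by \citet{hodgkinson}. Kernels of arbitrary growth are treated in Remark \ref{rem:growth}.

\section{Conclusion}

The regularizer and the degrees of freedom index the same family of models, so they lead to the same optimal free energy. In the second parametrization, increasing the dimension lowers the entire free energy curve and can only enlarge its domain. The minimum must therefore decrease.

\appendix

\section{Counterexamples to the Printed Statement}\label{app:examples}

These examples are not used in the proof.

\paragraph{The optimal temperature.}
Take $\kappa(t)=t$ in (I), $d=n$ and $\lambda=1/\gamma$, so that $\alpha=c=\mu=1$ and $\beta=0$. Then
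\[
2n^{-1}\E\F_n^\gamma=a_n/\gamma+\log\gamma+b_n,\qquad a_n=n^{-1}\E\tr(I+W)^{-1}\le1,
\]
where $b_n$ does not depend on $\gamma$. If the limit exists for all $\gamma$, then $a_n$ converges, and an optimal temperature must equal $\lim a_n\le 1$. The printed formula gives $\sqrt5-1>1$, whereas (\ref{eq:gamma}) gives $(\sqrt5-1)/2$.

\paragraph{The inputs.}
In the same setting, let $X_i=2B_iZ_i$, with independent $B_i\sim\mathrm{Bernoulli}(1/4)$ and $Z_i\sim\mathcal N(0,I)$. These inputs have mean zero, identity covariance and all moments, and (A2) holds. On average three quarters of the rows of $W$ vanish, so $3/4\le a_n\le1$. This excludes both values above. If we use this law for even $d$ and $\mathcal N(0,I)$ for odd $d$, then $a_n$ does not converge at all.

\paragraph{The kernel.}
Take Gaussian inputs and $\kappa=\exp\circ\exp\circ\exp$ in (I). The Taylor coefficients of $\kappa$ are positive, so this is a smooth covariance kernel with $\alpha>0$. However, $\det\Sigma\ge\gamma^{n-1}K_{11}/\lambda$ and $\E\log K_{11}=\E\exp(e^{W_{11}})=\infty$. Thus $\E\F_n^\gamma=\infty$ for all $n$ and $d$.

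\section{Marchenko--Pastur Theory}\label{app:mp}

From here on, the inputs are iid with mean zero and identity covariance, (A1) holds, and $d/n\to c$.

\begin{lemma}[Degrees of Freedom]\label{lem:mp}
For every $z>0$, $u_n(z)\to u(z)$ in $L^1$.
\end{lemma}

\begin{proof}
The matrix $S=d^{-1}\sum_iX_iX_i^\top$ has the same nonzero eigenvalues as $W$. Let $G=(S+zI)^{-1}$, and define $G_i$ likewise with the $i$th summand of $S$ removed. Put $g=d^{-1}\tr G$ and $q_i=d^{-1}X_i^\top G_iX_i$. We evaluate $u_n=n^{-1}\tr(SG)$ twice, using $SG=I-zG$ and then the Sherman--Morrison identity $GX_i=G_iX_i/(1+q_i)$:
\[
u_n=\frac dn(1-zg),\qquad u_n=\frac1n\sum_{i=1}^n\frac{q_i}{1+q_i}.
\]
The matrix $G_i$ is independent of $X_i$, and $0\preceq zG_i\preceq I$. Also $|\tr G_i-\tr G|\le1/z$ by (\ref{eq:rank}). Hence $\E|q_i-g|\le(\delta_d+d^{-1})/z$, and the second identity gives $u_n-g/(1+g)\to0$ in $L^1$. Multiply by $z(1+g)\le z+1$, and eliminate $zg$ using the first identity. This yields
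\[
zu_n-(1-u_n)(1-u_n/c)\to0\quad\text{in }L^1.
\]
The quadratic $zv-(1-v)(1-v/c)$ is negative at $0$ and positive at $1$. It therefore has exactly one root in $[0,1]$, which is $u(z)$ by (\ref{eq:u}). As $u_n\in[0,1]$, it follows that $u_n\to u(z)$ in probability, and so in $L^1$.
\end{proof}

\section{Kernels and Gram Matrices}\label{app:kernel}

Let $\tilde K=\alpha W+\beta I$. We show that $K-\tilde K$ is the sum of a matrix of small rank and one of small Frobenius norm.

\begin{lemma}[Linearization]\label{lem:kernel}
If $f:\R\to\R$ is bounded, monotone and Lipschitz, then
\[
n^{-1}\E|\tr f(K)-\tr f(\tilde K)|\to0.
\]
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$. Split $\{1,\dots,n\}$ into a bounded number of blocks $J$, each of size at most $\epsilon^2d/4$. Let $P_{iJ}$ be the orthogonal projection onto the span of $\{X_j:j\in J,\ j\ne i\}$. Call $i$ \emph{good} if
\[
|W_{ii}-1|\le\epsilon\quad\text{and}\quad X_i^\top P_{iJ}X_i\le\epsilon^2d/2\ \text{ for every block }J.
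\]
Each $P_{iJ}$ is independent of $X_i$ and has trace at most $\epsilon^2d/4$. By (A1) and Markov's inequality, the number $N$ of indices that are not good satisfies $\E N=o(n)$. For distinct good $i,j$ with $j\in J$, we have $|W_{ij}|\le d^{-1}\|P_{iJ}X_i\|\|X_j\|\le\epsilon$.

Let $w_i$ be $W_{ii}$ rounded to the nearest multiple of $n^{-2/3}$. For good $i,j$, compare $K_{ij}$ with $L_{ij}$, where
\[
\begin{array}{lll}
\text{(I)}&K_{ij}=\kappa(W_{ij}),&L_{ij}:=\kappa(0);\\[2pt]
\text{(II)}&K_{ij}=\kappa(W_{ii}+W_{jj}-2W_{ij}),\quad&L_{ij}:=\kappa(w_i+w_j).
\end{array}
\]
Put $R_{ij}=K_{ij}-\tilde K_{ij}-L_{ij}$ for good $i,j$, and $R_{ij}=0$ otherwise. The matrix $L$ has $O(n^{2/3})$ distinct rows, so
\[
\rank(K-\tilde K-R)\le2N+O(n^{2/3}).
\]
The mean value theorem off the diagonal, and the definition of $\beta$ with continuity of $\kappa$ on it, give
\[
|R_{ij}|\le\omega|W_{ij}|+O(n^{-2/3})\quad(i\ne j),\qquad |R_{ii}|\le\omega+O(n^{-2/3}).
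\]
Here $\omega=\omega(\epsilon)$ and the implied constants are deterministic, and $\omega\to0$ as $\epsilon\to0$. Since $\E W_{ij}^2=1/d$ for $i\ne j$,
\[
n^{-1}\E\|R\|_F^2\le2\omega^2(1+n/d)+O(n^{-1/3}).
\]
Apply (\ref{eq:rank}) to $K$ and $\tilde K+R$, and (\ref{eq:hw}) to $\tilde K+R$ and $\tilde K$. The upper limit of the quantity in the lemma is at most $\mathrm{Lip}(f)\,\omega\sqrt{2(1+1/c)}$. Now let $\epsilon\to0$.
\end{proof}

In particular, $\beta\ge0$. To see this, take Gaussian inputs, $n=2d$ and $f(x)=\min(1,\max(-x,0))$. Then $\tr f(K)=0$, while $\tr f(\tilde K)\ge nf(\beta)/2$ because $\rank W\le n/2$. Hence $f(\beta)=0$.

\section{Proofs of Main Results}\label{app:proofs}

\begin{proposition}[Free Energy in Terms of Degrees of Freedom]\label{prop:limit}
Under the hypotheses of Theorem \ref{thm:main}, the limit $\F_\infty^\gamma$ exists and is given by \textup{(\ref{eq:key})}.
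\end{proposition}

\begin{proof}
Averaging (\ref{eq:F}) over the labels gives $2\E[\F_n^\gamma\mid X]=\tr\phi(K)$, where
\[
\phi(x)=(\gamma+x/\lambda)^{-1}+\log\big(2\pi(\gamma+x/\lambda)\big),\qquad x\ge0.
\]
We first replace $K$ by $\tilde K$. For $M\ge1$, the function $\phi(x)-\log(1+x/M)$, continued as a constant to $x<0$, is a sum of two bounded monotone Lipschitz functions. Lemma \ref{lem:kernel} therefore applies to it. For the remainder, Hadamard's inequality gives
\[
0\le\tfrac1n\E\log\det(I+K/M)\le\E\log(1+K_{11}/M)
\le M^{-1/2}+\E\big[\log(1+K_{11});\,K_{11}>\sqrt M\big].
\]
By (A2), this tends to zero as $M\to\infty$, uniformly in $d$. The corresponding remainder for $\tilde K$ lies between $0$ and $(\alpha+\beta)/M$. Hence $n^{-1}[\tr\phi(K)-\tr\phi(\tilde K)]\to0$ in $L^1$.

Next, $\gamma I+\tilde K/\lambda=s(I+W/z)$ and $\log(1+x/z)=\int_z^\infty\frac{x}{x+t}\frac{\dd t}{t}$. Therefore
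\[
n^{-1}\tr\phi(\tilde K)=\log(2\pi s)+\frac{1-u_n(z)}{s}+\int_z^\infty u_n(t)\,\frac{\dd t}{t}.
\]
We have $\E u_n(t)\le\E\tr W/(nt)=1/t$. By Lemma \ref{lem:mp} and dominated convergence, the right side converges in $L^1$ to the same expression with $u$ in place of $u_n$. Finally, substitute $v=u(t)$. The logarithmic derivative of (\ref{eq:u}) gives
\[
-v\,\frac{\dd t}{t}=v\Big(\frac1v+\frac1{1-v}+\frac1{c-v}\Big)\dd v=p_c(v)\,\dd v,
\]
so the limiting integral is $\int_0^{u(z)}p_c(v)\,\dd v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The limit exists by Proposition \ref{prop:limit}. It remains to minimize (\ref{eq:key}).

\smallskip\noindent\emph{(a) Optimal temperature.}
Along $\lambda=\mu/\gamma$, both $z=(\beta+\mu)/\alpha$ and $u$ are fixed, while $s=\gamma(\beta+\mu)/\mu$ ranges over $(0,\infty)$. The function $\log s+(1-u)/s$ has its unique minimum at $s=1-u$. Thus $\gamma^*=\mu(1-u)/(\beta+\mu)$. By (\ref{eq:u}), $u$ is the smaller root of $u^2-(1+c+cz)u+c=0$, which gives (\ref{eq:gamma}).

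\smallskip\noindent\emph{(b) Optimal regularization.}
Now $s=\gamma+\beta_0$ is fixed, and $\lambda\mapsto u(\lambda s/\alpha)$ is a bijection onto $(0,\min(1,c))$. We may therefore minimize over $u$. The derivative of (\ref{eq:key}) in $u$ is $p_c(u)-1/s$, which increases strictly from $1-1/s$ to $\infty$. If $s\ge1$, it is positive on the whole open interval, so there is no minimizer. If $s<1$, its only zero is the unique minimizer.

To locate this zero, put $w=c\lambda/\alpha=cz/s$, and note that
\[
p_c(u)=\frac{c-u^2}{(1-u)(c-u)}=\frac{c/u-u}{sw}.
\]
The condition $p_c(u)=1/s$ and equation (\ref{eq:u}) now read
\[
c/u-u=w,\qquad c/u+u=1+c+sw.
\]
Subtracting their squares gives $(1+c+sw)^2-w^2=4c$, that is,
\[
(1-s^2)w^2-2(c+1)sw-(c-1)^2=0.
\]
Its only positive root gives (\ref{eq:lambda}).

\smallskip\noindent\emph{(c) Monotonicity.}
Let $c<c'$, and let $u$ be optimal for $c$. Since $u<\min(1,c)\le\min(1,c')$, some regularizer attains the same $u$ at $c'$. As $p_{c'}<p_c$ on $(0,u)$, this regularizer gives a strictly smaller value of (\ref{eq:key}). The minimum at $c'$ is therefore strictly below the minimum at $c$.
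\end{proof}

\begin{remark}[Kernels of arbitrary growth]\label{rem:growth}
Condition (A2) served only to bound $n^{-1}\log\det(I+K/M)$, which is at most $\max_iK_{ii}/M$. Suppose the coordinates are independent with bounded fourth moments. By (\ref{eq:var}), Chebyshev's inequality and a union bound, $\max_iW_{ii}$ is bounded in probability, and hence so is $\max_iK_{ii}$. Without (A2), the same proof then shows that $n^{-1}\E[\F_n^\gamma\mid X]$ converges in probability to the value $\F_\infty^\gamma$ in (\ref{eq:key}). Parts (a)--(c) hold for this limit.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem[Atanasov et al.(2024)]{atanasov}
A.~Atanasov, J.~A. Zavatone-Veth and C.~Pehlevan. Scaling and renormalization in high-dimensional regression. arXiv:2405.00592, 2024.

\bibitem[Bach(2023)]{bach}
F.~Bach. High-dimensional analysis of double descent for linear regression with random projections. arXiv:2303.01372, 2023.

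\bibitem[Bai and Silverstein(2010)]{baisilverstein}
Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem[Bai and Zhou(2008)]{baizhou}
Z.~Bai and W.~Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statistica Sinica}, 18, 2008.

\bibitem[Bruce and Saad(1994)]{bruce}
A.~D. Bruce and D.~Saad. Statistical mechanics of hypothesis evaluation. \emph{Journal of Physics A}, 27, 1994.

\bibitem[\c{C}akmak et al.(2013)]{cakmak}
B.~\c{C}akmak, R.~R. M\"uller and B.~H. Fleury. Capacity scaling in MIMO systems with general unitarily invariant random matrices. arXiv:1306.2595, 2013.

\bibitem[Do and Vu(2013)]{dovu}
Y.~Do and V.~Vu. The spectrum of random kernel matrices: universality results for rough and varying kernels. \emph{Random Matrices: Theory and Applications}, 2, 2013. arXiv:1206.3763.

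\bibitem[El~Karoui(2010)]{elkaroui}
N.~El~Karoui. The spectrum of kernel random matrices. \emph{Annals of Statistics}, 38, 2010. arXiv:1001.0492.

\bibitem[Hodgkinson et al.(2023)]{hodgkinson}
L.~Hodgkinson, C.~van~der Heide, F.~Roosta and M.~W. Mahoney. Monotonicity and double descent in uncertainty estimation with Gaussian processes. In \emph{ICML}, 2023. arXiv:2210.07612.

\bibitem[Kammoun et al.(2011)]{kammoun}
A.~Kammoun, R.~Couillet, J.~Najim and M.~Debbah. Performance of mutual information inference methods under unknown interference. arXiv:1105.5305, 2011.

\bibitem[MacKay(1992)]{mackay}
D.~J.~C. MacKay. Bayesian interpolation. \emph{Neural Computation}, 4, 1992.

\bibitem[Marchenko and Pastur(1967)]{mp}
V.~A. Marchenko and L.~A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik}, 1, 1967.

\bibitem[Marion and Saad(1994)]{marion}
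G.~Marion and D.~Saad. Hyperparameters, evidence and generalisation for an unrealisable rule. In \emph{Advances in Neural Information Processing Systems 7}, 1994.

\bibitem[Patil and Du(2023)]{patil}
P.~Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496, 2023.

\bibitem[Verd\'u and Shamai(1999)]{verdu}
S.~Verd\'u and S.~Shamai. Spectral efficiency of CDMA with random spreading. \emph{IEEE Transactions on Information Theory}, 45, 1999.

\bibitem[Wilson et al.(2026)]{wilson}
J.~Wilson, C.~van~der Heide, L.~Hodgkinson and F.~Roosta. Is the last layer sufficient for uncertainty quantification? In \emph{ICML}, 2026. arXiv:2605.30741.

\bibitem[Yaskov(2015a)]{yaskovshort}
P.~Yaskov. A short proof of the Marchenko--Pastur theorem. arXiv:1506.04922, 2015.

\bibitem[Yaskov(2015b)]{yaskovnec}
P.~Yaskov. The necessary and sufficient conditions in the Marchenko--Pastur theorem. arXiv:1511.02711, 2015.

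\end{thebibliography}

\end{document}
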